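# How Much Generalization Does Multiplicative Noise Buy? Sharp Model-Free Bounds and an Optimal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative SGD (M-SGD) updates the parameter by the gradient matrix times a random weight vector, the M-Noise. This vector is independent of the model and the data, so we ask what generalization it guarantees on its own. Consider $N$ samples, $T$ steps, the noise level of batch size $b$, and gradient matrices of rank at most $r$. Assume no convexity and no bound on gradients, smoothness or learning rate. We show that 1) the worst-case generalization gap of Gaussian M-Noise is $\Theta(\min\{1,(rT+\sqrt{brT})/N\})$, with sub-Gaussian deviations; 2) the same quantity is $\Theta(\min\{1,bT/N\})$ for vanilla SGD and equals $1$ for Rademacher weights, so the covariance does not determine it; 3) a mini-batch of expected size $2b$ with Gaussian weights is optimal up to a universal constant among all M-Noises of this noise level, for every $r$ and $T$ at once. The upper bounds come from the leverage scores of the gradient matrix. They apply to any optimizer that sees the data only through randomly weighted sums.

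## 1 Introduction

The sampling noise of Stochastic Gradient Descent (SGD) is widely credited with helping generalization. Wu et al. [19, 20] wrote the stochastic gradient as the gradient matrix times a random vector, and then varied the law of that vector. In their experiments, Gaussian, Bernoulli, Rademacher and sparse Gaussian M-Noises generalize about as well as SGD. They explain this through a regularizer of Rademacher complexity type. Universality results for M-SGD were later proved in [5].

Existing generalization theorems need more than the M-Noise. Stability bounds for SGD use Lipschitz and smoothness constants [12]. Bounds for Langevin dynamics use additive isotropic noise [14, 15]. Information-theoretic bounds for Gaussian noise with the gradient covariance involve log-determinants that have no a priori control [18]. On the negative side, SGD can extract its samples from high-precision gradients [1], and full-batch descent can overfit on convex problems where SGD does not [2].

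The closest work is in adaptive data analysis [3, 9]. Feldman and Steinke [11] answer adaptive queries with Gaussian noise scaled to the empirical variance, which is Gaussian M-Noise in dimension one. Their analysis needs bounded scalar queries and a fixed floor under the noise, and its guarantee is in expectation. Later results need noise calibrated to a known scale [16], or subsampled answers with few possible values [4]. M-SGD has none of these features. Its noise can be degenerate, and one step can carry arbitrarily much mutual information about the data.

We therefore ask: *how large can the generalization gap be when the M-Noise is the only protection, and which M-Noise makes it smallest?* To our knowledge neither question has been studied. Our results are as follows.

**Result I** - Gaussian M-Noise, dense or sparse, makes any learner stable. The gap is bounded by the leverage scores of the gradient matrix along the run, with no noise floor and no bound on the gradients.

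**Result II** - For the two dense Gaussian M-Noises the gap has sub-Gaussian tails. This gives the mechanism of [11], with its floor removed, a high-probability guarantee for unbounded vector-valued queries.

**Result III** - We find the worst-case gap exactly for every discrete M-Noise, and up to universal constants for four Gaussian M-Noises. Noises with identical covariance can give very different answers.

**Result IV** - We solve the minimax problem over all M-Noises of a given noise level. Vanilla SGD is optimal when $r\ge b$. When $r<b$, Gaussian weights on a batch twice as large extend the safe horizon from $N/b$ to $N/r$ steps, and no M-Noise does better.

## 2 The Worst-Case Gap of an M-Noise

Let $S=(x_1,\dots,x_N)$ be i.i.d. from $\mathcal D$, with $N\ge2$. A loss $\ell(x;\theta)$, differentiable in $\theta\in\mathbb R^D$, has gradient matrix $\nabla\mathcal L(\theta)=(\nabla\ell(x_1;\theta),\dots,\nabla\ell(x_N;\theta))$. M-SGD is the iteration

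$$\theta_t=\theta_{t-1}-\eta\,\nabla\mathcal L(\theta_{t-1})\,W_t,\qquad t=1,\dots,T,$$

where the $W_t$ are independent copies of the M-Noise $W\in\mathbb R^N$, independent of $S$. Throughout, $b,B,r$ are integers in $[1,N]$ and all maps are measurable. The constant $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are universal.

**M-Noises** We say that $W$ has *level $b$* if

$$\mathbb E W=\tfrac1N\mathbb 1,\qquad \operatorname{Var}[W]\preceq\tfrac1{bN}I .$$

This includes SGD with batch size $b$, Bernoulli sampling at rate $b/N$, and the Rademacher weights $1/N\pm1/\sqrt{bN}$.

It also includes the following four noises, named as in [19]. The $g_i$ are standard Gaussians with average $\bar g$. The $\xi_i$ are Bernoulli with mean $\rho=B/N$, so our mini-batches have random size. All these variables are independent.

| Name | $W_i$ | $\sigma^2$ |
|---|---|---|
| M-SGD-Fisher | $1/N+\sigma g_i$ | $1/(bN)$ |
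| M-SGD-Cov | $1/N+\sigma(g_i-\bar g)$ | $1/(bN)$ |
| M-SGD-[Fisher-$B$] | $1/N+\xi_i\sigma g_i$ | $1/(bB)$ |
| [M-SGD-Fisher]-$B$ | $\xi_i(1/B+\sigma g_i)$ | $\frac1{bB}-\frac1{B^2}+\frac1{BN}$ |

In the last row we require $B\ge\min\{2b,N\}$, so that $\frac1{2bB}\le\sigma^2\le\frac1{bB}$. Rows one, three and four all have covariance $I/(bN)$. For $B=N$ they coincide.

**The worst-case gap** A *rank-$r$ problem* is a choice of $\mathcal D,D,\ell,\theta_0,\eta$ with $0\le\ell\le1$ and $\operatorname{rank}\nabla\mathcal L(\theta)\le r$ for all $\theta$ and $S$. Define

$$\operatorname{Gap}_{T,r}(W)=\sup_{\text{rank-}r\text{ problems}}\ \mathbb E\Big[\mathbb E_{x\sim\mathcal D}\,\ell(x;\theta_T)-\frac1N\sum_{i}\ell(x_i;\theta_T)\Big].$$

**Learners** Our upper bounds hold in a wider setting. At step $t$ a *learner* uses its earlier answers to choose a function $\varphi_t$ with values in $\mathbb R^D$, and receives

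$$Y_t=\sum_iW_{t,i}\,\varphi_t(x_i).$$

At the end it chooses a test function $\psi$ with values in $[0,1]$. Its gap is

$$\Delta=\mathbb E_{\mathcal D}\psi-\frac1N\sum_i\psi(x_i).$$

It has *rank $r$* if $\varphi_t(x_1),\dots,\varphi_t(x_N)$ span at most $r$ dimensions for every history and every dataset. Internal randomness is handled by conditioning on it.

This covers momentum, Adam, and training on an unbounded loss while testing the classification error. It also covers arbitrarily large models whose gradients are projected on $r$ directions per step.

For discrete noise the gap is the fraction of the data that has been touched. This is a sharp form of the sample extraction idea in [1].

**Proposition 1. (Discrete M-Noise)** If $W$ takes countably many values, then for every $r\ge1$,

$$\operatorname{Gap}_{T,r}(W)=\frac1N\sum_i\big(1-\mathbb P(W_i=0)^T\big).$$

The gap is thus $1-(1-1/N)^{bT}$ for SGD with replacement. It is $1$ for full-batch descent, and for Rademacher weights with $b<N$. The proof is in Section A.5.

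## 3 Gaussian M-Noise Makes Any Learner Stable

This section gives Result I. Gaussian weights let the other samples hide sample $i$ whenever their gradients can reproduce its gradient with small coefficients. The leverage score measures how far this fails, and leverage scores sum to the rank. Related uses of Gaussian sketches and leverage appear in differential privacy [6, 17].

We allow an optional independent noise $\mathcal N(0,\tau^2I)$ in each answer; M-SGD has $\tau=0$. Let $A_t=\{i:\xi_{t,i}=1\}$. For $i\in A_t$, define the leverage score

$$h_{t,i}=\varphi_t(x_i)^{\top}\Big(\sum_{j\in A_t}\varphi_t(x_j)\varphi_t(x_j)^{\top}+\frac{\tau^2}{\sigma^2}I\Big)^{+}\varphi_t(x_i)\in[0,1].\tag{1}$$

With sums over $t\le T$ and $i\in A_t$, put

$$R_1=\mathbb E\sum h_{t,i},\qquad R_2=\mathbb E\sum h_{t,i}^2,\qquad R_*=\mathbb E\sum\mathbf 1\{h_{t,i}>1/3\}.$$

**Theorem 1. (Leverage bound)** Let $W$ be the noise of [M-SGD-Fisher]-$B$ or of M-SGD-[Fisher-$B$], and let $\pi=\mathbb P(W_1\neq0)$. Every learner satisfies $|\mathbb E\Delta|\le\varepsilon$ and $\mathbb E|\Delta|\le\varepsilon+2/\sqrt N$, where

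$$\varepsilon=C\left(\frac{\sqrt{bR_1}}N+\frac{\min\{R_1,\sqrt{BR_2}\}}N+\frac{\pi R_*}B\right).$$

The proof is in Section A.1. For [M-SGD-Fisher]-$B$ we have $\pi=B/N$, and there are three consequences.

**Low rank** A rank-$r$ learner has $R_1\le kT$ with $k=\min\{r,B\}$. Since $R_*\le3R_1$, we get $\varepsilon\lesssim(kT+\sqrt{bkT})/N$.

**Balanced gradients** Suppose also that $B=N$ and $h_{t,i}\le\kappa r/N$ along the run. Then $R_2\le\kappa r^2T/N$ and $R_*\le9R_2$, so

$$|\mathbb E\Delta|\lesssim\frac{\sqrt{rT(b+\kappa r)}}{N}.$$

The safe number of steps is now quadratic in $N$.

**Full rank with additive noise** If $|\varphi_t|\le\Lambda$ and $\tau\ge2\Lambda/b$, then $h_{t,i}\le b/(4B)$. Hence $R_*=0$ and $\varepsilon\lesssim\sqrt{bR_1}/N$. Moreover,

$$bR_1\le\tau^{-2}\sum_t\mathbb E\,\frac1N\sum_i|\varphi_t(x_i)|^2 .$$

The right side is the gradient-norm quantity that appears in Langevin bounds [14]. With Gaussian M-Noise it is replaced by $bR_1$, to which each direction contributes at most $b$ per step.

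## 4 The Tail of the Generalization Gap

We turn to Result II. Average stability usually yields only polynomial tails. Here the leverage scores sum to at most $r$ on every run, which allows an exponential bound.

**Theorem 2. (High-probability bound)** Let $W$ be the noise of M-SGD-Fisher or M-SGD-Cov. For every rank-$r$ learner and every $\lambda\in\mathbb R$,

$$\log\mathbb Ee^{\lambda N\Delta}\le C|\lambda|\big(rT+\sqrt{brT}\big)+C\lambda^2(N+bT).$$

In particular, $|\mathbb E\Delta|\lesssim(rT+\sqrt{brT})/N$, and with probability at least $1-\delta$,

$$|\Delta|\lesssim\frac{rT+\sqrt{brT}}N+\frac{\sqrt{(N+bT)\log(2/\delta)}}{N}.$$

The proof is in Section A.2. The algorithm is not differentially private, so the transfer theorems for private algorithms [3, 9] do not apply. We use a differential inequality for the moment generating function, in the spirit of [7]. Leverage controls the deletion of a sample but not the insertion of a fresh one. We avoid insertions by maximizing over the sample size.

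## 5 Lower Bounds and the Optimal M-Noise

This section contains Results III and IV. Write

$$\Gamma(k)=\min\Big\{1,\frac{kT+\sqrt{bkT}}N\Big\}.$$

### 5.1 The gap of each M-Noise

**Theorem 3. (Sharp rates)** The following hold uniformly in $N,T,r,b,B$.

| M-Noise | $\operatorname{Gap}_{T,r}\asymp$ | Steps until the gap is of order one |
|---|---|---|
| Rademacher ($b<N$) | $1$ | $1$ |
| SGD, Bernoulli | $\Gamma(b)$ | $N/b$ |
| M-SGD-Fisher, M-SGD-Cov | $\Gamma(r)$ | $N/r$ |
| [M-SGD-Fisher]-$B$ | $\Gamma(\min\{r,B\})$ | $N/\min\{r,B\}$ |
| M-SGD-[Fisher-$B$] | $\min\{1,\ rT/B+\sqrt{brT}/N\}$ | $\max\{1,B/r\}$ |

The lower bounds hold for infinitely differentiable losses and any prescribed $\eta>0$.

The proof is in Section A.5. The table separates noises that behave alike in the experiments of [19]:

1. Rademacher and Gaussian weights have the same covariance, and their local complexities agree up to a logarithm [19, Theorem 1]. After one rank-one step, their gaps are $1$ and $\Theta(\sqrt b/N)$.
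2. For $B\gg b$, a large batch with Gaussian weights recovers the guarantee of batch size $b$ at all horizons exactly when $r\lesssim b$.
3. The last two rows differ essentially in whether the mean gradient uses the mini-batch or all the data. For $r\le B$, using all the data shortens the safe horizon by the factor $N/B$.

### 5.2 One M-Noise is optimal for all ranks and horizons

**Theorem 4. (Minimax M-Noise)** Every M-Noise of level $b$, with any dependence between its coordinates, satisfies

$$\operatorname{Gap}_{T,r}(W)\gtrsim\Gamma(\min\{r,b\}).$$

[M-SGD-Fisher]-$B$ with $B=\min\{2b,N\}$ attains this order for all $r$ and $T$.

The proof is in Section A.5. The optimal noise needs no knowledge of $r$ or $T$, and on average it uses at most twice as many gradients as SGD.

**Algorithm 1** One step with the optimal M-Noise

1. Set $B=\min\{2b,N\}$ and $\sigma^2=\frac1{bB}-\frac1{B^2}+\frac1{BN}$.
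2. Put each sample in the batch $A$ independently with probability $B/N$.
3. Draw independent weights $w_i\sim\mathcal N(1/B,\sigma^2)$ for $i\in A$.
4. Update $\theta\leftarrow\theta-\eta\nabla_\theta\sum_{i\in A}w_i\,\ell(x_i;\theta)$.

## 6 Discussions and Conclusions

An M-Noise carries a generalization guarantee of its own, which its covariance does not determine. Discrete weights expose every sample they touch. A batch with Gaussian weights exposes about $r$ samples per step, plus a statistical leak that grows like $\sqrt T$. No M-Noise improves on the better of these two behaviors by more than a constant.

The lower bounds are worst-case statements. They use exact arithmetic and losses with very large derivatives, so they do not contradict the experiments in [19]. They show that an explanation of those experiments must use properties of the model or the data.

We have not proved exponential tails for the sparse noises, or treated their centered versions. We also do not know whether the term $bT$ in the tail of Theorem 2 is necessary.

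## References

[1] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.

[2] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[4] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[5] R. Bhattacharya, T. Jiang. Non asymptotic analysis of online multiplicative stochastic gradient descent. arXiv:2112.07110.

[6] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.

[7] S. Chatterjee. Stein's method for concentration inequalities. Probability Theory and Related Fields, 2007.

[8] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

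[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[11] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.

[12] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[13] Y. Kabanov, R. Liptser, A. Shiryaev. On the variation distance for probability measures defined on a filtered space. Probability Theory and Related Fields, 1986.

[14] J. Li, X. Luo, M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. ICLR, 2020.

[15] W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. COLT, 2018.

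[16] M. Shenfeld, K. Ligett. Generalization in the face of adaptivity: A Bayesian perspective. arXiv:2106.10761.

[17] Y.-X. Wang. Per-instance differential privacy. Journal of Privacy and Confidentiality, 2019.

[18] Z. Wang, Y. Mao. Two facets of SDE under an information-theoretic lens. UAI, 2024.

[19] J. Wu, W. Hu, H. Xiong, J. Huan, Z. Zhu. The multiplicative noise in stochastic gradient descent: Data-dependent regularization, continuous and discrete approximation. arXiv:1906.07405v1, 2019.

[20] J. Wu, W. Hu, H. Xiong, J. Huan, V. Braverman, Z. Zhu. On the noisy gradient descent that generalizes as SGD. ICML, 2020.

## A Proofs Omitted from the Main Text

### A.1 Proof of Theorem 1

We use a variant of the Hellinger process bounds of [13]. It matters that the square root stays inside the expectation.

**Lemma 1.** Let $\mathbf P,\mathbf Q$ be laws of a finite random sequence, with one-step conditional laws $\mathbf P_t,\mathbf Q_t$. Put $d_t=\operatorname{TV}(\mathbf P_t,\mathbf Q_t)$ and $H_t^2=\int(\sqrt{d\mathbf P_t}-\sqrt{d\mathbf Q_t})^2$. Declare each step good or bad as a function of the past. Then

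$$\operatorname{TV}(\mathbf P,\mathbf Q)\le12\,\mathbb E_{\mathbf P}\Big[\sum_{\rm bad}d_t+\sum_{\rm good}H_t^2+\Big(\sum_{\rm good}H_t^2\Big)^{1/2}\Big].$$

*Proof.* Let $l_t$ be the density with respect to $\mathbf P_t$ of the absolutely continuous part of $\mathbf Q_t$. Put $V_t=(l_1\cdots l_t)^{1/2}$, and let $m$ be the length of the sequence. Then $\operatorname{TV}(\mathbf P,\mathbf Q)=\mathbb E_{\mathbf P}(1-V_m^2)_+$.

Let $\nu$ be the first time that $V_t>2$, or $m$ if there is none. Then $(1-V_m^2)_+\le2|V_\nu-1|$, and

$$V_\nu-1=\sum_t\mathbf 1\{t\le\nu\}V_{t-1}(\sqrt{l_t}-1).$$

The coefficients $\mathbf 1\{t\le\nu\}V_{t-1}$ are predictable and lie in $[0,2]$.

On a bad step, $|\sqrt{l_t}-1|\le|l_t-1|$ has conditional mean at most $2d_t$. On a good step, $\sqrt{l_t}-1$ has conditional mean $-H_t^2/2$ and conditional variance at most $H_t^2$. So the centered good terms form a martingale $M$ with predictable variation $\langle M\rangle\le4\sum_{\rm good}H_t^2$.

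Stopping just before $\langle M\rangle$ exceeds $u^2$ gives

$$\mathbb P(|M_m|>u)\le\mathbb P(\langle M\rangle>u^2)+u^{-2}\,\mathbb E\min\{\langle M\rangle,u^2\}.$$

Integrating over $u$ gives $\mathbb E|M_m|\le3\,\mathbb E\langle M\rangle^{1/2}$. Adding the three contributions proves the lemma. $\square$

**Step 1: deleting one sample.** Fix $S$ and $i$. At each step, record first the masks $(\xi_{t,j})_{j\ne i}$ and then $Y_t$. Let $\mathbf P_i$ be the law of this record. Let $\mathbf Q_i$ be its law when every $W_{t,i}$ is replaced by zero. Put

$$\varepsilon_0=\frac2N\sum_i\mathbb E_S\operatorname{TV}(\mathbf P_i,\mathbf Q_i),\qquad u_i=\mathbb E_{\mathcal D}\psi-\psi(x_i)\in[-1,1].$$

In the deleted run, $x_i$ is independent of the record and the other samples. Hence $u_i$ has mean zero there, and $|\mathbb E\Delta|\le\varepsilon_0$.

Next let $G=\sum_iu_i$, and let $\chi(y)$ be $y/\sqrt N$ clipped to $[-1,1]$. Then

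$$|G|\le G\chi(G)+\sqrt N\le\sum_iu_i\,\chi(G-u_i)+2\sqrt N.$$

The $i$-th summand also has mean zero in the run without $i$. Thus $\mathbb E|\Delta|\le\varepsilon_0+2/\sqrt N$. It remains to bound $\varepsilon_0$.

**Step 2: one answer.** The recorded masks have the same law in both runs, so only the answers contribute in Lemma 1. Extend (1) to every $i$ by using $A_t\cup\{i\}$ in place of $A_t$. Then $h_{t,i}$ is determined by $S$ and the record before $Y_t$, and it is independent of $\xi_{t,i}$.

Let $\Phi$ have as columns the $\varphi_t(x_j)$ for $j\in A_t\setminus\{i\}$, together with the columns of $(\tau/\sigma)I$. Given the past, the answers in the deleted and the true run have the form

$$m+\sigma\Phi g\qquad\text{and}\qquad m+\sigma\Phi g+W_{t,i}\,\varphi_t(x_i),$$

where $m$ is fixed and $g$ is a standard Gaussian vector.

Let $s=\min\{|c|^2:\Phi c=\varphi_t(x_i)\}\in[0,\infty]$. The number $1-h_{t,i}$ is the squared length of the projection of the last basis vector on the kernel of $[\Phi,\varphi_t(x_i)]$. Hence $1-h_{t,i}=1/(1+s)$.

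Call the step bad if $h_{t,i}>1/3$. On such a step we use $d_t\le\pi$.

On a good step, $s\le\frac32h_{t,i}\le\frac12$. Let $c$ attain the minimum and put $U=W_{t,i}/\sigma$. The two answers are the images of $g$ and $g+Uc$ under one affine map. The squared Hellinger distance is at most the $\chi^2$ divergence of $g+Uc$ from $g$. With $U'$ an independent copy of $U$, this gives

$$H_t^2\le\mathbb Ee^{sUU'}-1\le s(\mathbb EU)^2+\frac{s^2}2\big(\mathbb E\,U^2e^{U^2/4}\big)^2.$$

Here we used $e^y\le1+y+y^2e^{|y|}/2$ and $s|UU'|\le(U^2+U'^2)/4$.

For both noises, $(\mathbb EU)^2=1/(N\sigma)^2\le2bB/N^2$. For [M-SGD-Fisher]-$B$, $U=\xi_i(\mu+g_i)$ with $\mu^2\le2b/B\le2$. For M-SGD-[Fisher-$B$], $U=\mu+\xi_ig_i$ with $\mu^2=bB/N^2\le\rho$. In either case $\mathbb E\,U^2e^{U^2/4}\le C\rho$. Therefore

$$H_t^2\le C\Big(\frac{bB}{N^2}\,h_{t,i}+\rho^2h_{t,i}^2\Big).\tag{2}$$

**Step 3: averaging over samples.** We use the leave-one-out counting of [8]. Since $\xi_{t,i}$ is independent of $h_{t,i}$, every function $F\ge0$ satisfies

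$$\frac1N\sum_i\mathbb EF(h_{t,i})=\frac1B\,\mathbb E\sum_{i\in A_t}F(h_{t,i}).$$

Average Lemma 1 over $i$ and $S$. Its first term contributes at most a constant times $\pi R_*/B$.

For its third term, split the square root according to (2). By Jensen's inequality, the first part is at most $C\sqrt{bR_1}/N$ and the second is at most $C\sqrt{BR_2}/N$. The second is also at most $CR_1/N$, because $(\sum_th_{t,i}^2)^{1/2}\le\sum_th_{t,i}$.

Its second term is at most $C(bR_1+BR_2)/N^2$. We may assume that $\sqrt{bR_1}\le N$ and $\min\{R_1,\sqrt{BR_2}\}\le N$, since otherwise the theorem is trivial. Using also $BR_2\le NR_1$, this term is absorbed by the bound on the third. $\square$

### A.2 Proof of Theorem 2

For $1\le n\le N$, run the same learner on $n$ samples, keeping $\sigma^2=1/(bN)$. Use the weights $1/N+\sigma g_i$ in the Fisher case. In the Cov case use $1/n+\sigma(g_i-\bar g)$, where $\bar g$ averages $n$ Gaussians. The run with $n=N$ is the original one.

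**Step 1: likelihood ratios.** Let $n\ge3N/5$, so that $n\ge2$. Given the data and the past, an answer has law $\mathcal N(m,\sigma^2\Sigma)$ with $\Sigma=\sum_ic_ic_i^\top$. Here $c_i=\varphi_t(x_i)$ in the Fisher case, and $c_i$ is this vector minus the sample mean in the Cov case.

In the run on the other $n-1$ samples, the answer to the same query has law

$$\mathcal N\big(m-av_i,\ \sigma^2(\Sigma-v_iv_i^\top)\big).$$

In the Fisher case, $v_i=c_i$ and $a=1/N$. In the Cov case, $v_i=\sqrt{n/(n-1)}\,c_i$ and $a=1/\sqrt{n(n-1)}$. In both cases $\beta:=a^2/\sigma^2\le8b/N\le8$.

On the range of $\Sigma$, which has dimension at most $r$, put

$$Z_t=\sigma^{-1}\Sigma^{-1/2}(Y_t-m),\quad w_{t,i}=\Sigma^{-1/2}v_i,\quad h_{t,i}=|w_{t,i}|^2,\quad y_{t,i}=\langle w_{t,i},Z_t\rangle .$$

Then $Z_t$ is conditionally standard Gaussian on that range, and $\sum_iw_{t,i}w_{t,i}^\top\preceq2I$.

Let $l_{t,i}$ be the density of the absolutely continuous part of the deleted law with respect to the true one. Write $h=h_{t,i}$ and $y=y_{t,i}$. If $h\le1/2$, then

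$$-\log l_{t,i}=\frac{y^2+2\sqrt\beta\,y+\beta h}{2(1-h)}+\frac12\log(1-h)\le y^2+\beta h+\frac{\sqrt\beta\,y}{1-h}.$$

Define

$$L_i=\prod_tl_{t,i},\qquad\Xi=\sum_{i\le n}(1-L_i)_+,\qquad M_i=\sum_{t:\,h_{t,i}\le1/2}\frac{y_{t,i}}{1-h_{t,i}}.$$

If $h_{t,i}>1/2$ for some $t$, bound $(1-L_i)_+$ by $2\sum_th_{t,i}$. Otherwise bound it by $(-\log L_i)_+$. Summing over $i$ and applying Cauchy–Schwarz to $M=(M_i)_{i\le n}$ gives

$$\Xi\le2\sum_t|Z_t|^2+20rT+\sqrt{8b}\,|M|.\tag{3}$$

**Step 2: exponential moments.** Iterated conditioning gives $\mathbb E\exp(\frac14\sum_t|Z_t|^2)\le2^{rT/2}$.

Also $M=\sum_tJ_tZ_t$, where the matrices $J_t$ are predictable, have rank at most $r$, and satisfy $\|J_t\|_{\rm op}^2\le8$. For such a matrix $J$, a fixed vector $v$ and $0<\gamma<1/16$, Gaussian integration gives

$$\mathbb Ee^{\gamma|v+JZ|^2}=\frac{\exp\big(\gamma v^\top(I-2\gamma JJ^\top)^{-1}v\big)}{\det(I-2\gamma JJ^\top)^{1/2}}\le\Big(\frac{\gamma'}\gamma\Big)^{r/2}e^{\gamma'|v|^2},\qquad\frac1{\gamma'}=\frac1\gamma-16 .$$

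Iterate backwards in time from $\gamma=1/(32T)$. The prefactors telescope, so $\mathbb E\exp(|M|^2/(32T))\le2^{r/2}$.

Let $\langle\cdot\rangle$ denote expectation under any law with relative entropy $\mathcal K$ from the true one. The entropy inequality $\langle F\rangle\le\mathcal K+\log\mathbb Ee^F$, together with (3), yields

$$\langle\Xi\rangle\le8\mathcal K+28rT+16\sqrt{bT(\mathcal K+r)}.\tag{4}$$

**Step 3: a one-sided comparison.** Put $f=1+\mathbb E_{\mathcal D}\psi-\psi$, so that $0\le f\le2$ and $\mathbb E_{\mathcal D}f=1$. For the run on $n$ samples and $\lambda>0$, define

$$G=\sum_{i\le n}(f(x_i)-1),\qquad m_n(\lambda)=\mathbb Ee^{\lambda G}.$$

From now on, $\langle\cdot\rangle$ refers to the law with density $e^{\lambda G}/m_n$.

The variable $F_i=f(x_i)\exp(\lambda\sum_{j\ne i}(f(x_j)-1))$ is nonnegative. In the run without $i$, its mean is $m_{n-1}$. Since $1\le L_i+(1-L_i)_+$,

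$$\mathbb EF_i\le m_{n-1}+\mathbb E[(1-L_i)_+F_i].$$

Now $f(x_i)e^{\lambda G}\le e^\lambda F_i$ and $F_i\le2e^\lambda e^{\lambda G}$. Summing over $i$ and dividing by $m_n$ gives

$$\langle G\rangle+n\le n\,e^\lambda\frac{m_{n-1}}{m_n}+2e^{2\lambda}\langle\Xi\rangle.\tag{5}$$

**Step 4: maximizing over the sample size.** Define

$$\Psi(\lambda)=\max_{1\le n\le N}\big[\log m_n(\lambda)-4\lambda(N-n)\big].$$

This function is Lipschitz and $\Psi(0)=0$. Fix $\lambda>0$ at which $\Psi$ is positive and differentiable, and let $n$ be a maximizer. We have four facts:

- $n\ge3N/5$, because $|\log m_j|\le\lambda j$ for all $j$.
- $m_{n-1}\le e^{4\lambda}m_n$, by maximality.
- $\mathcal K=\lambda\langle G\rangle-\log m_n\le\lambda\langle G\rangle$, because $\log m_n\ge\Psi(\lambda)>0$.
- $\Psi'(\lambda)=\langle G\rangle-4(N-n)\le\langle G\rangle$.

For $\lambda\le1$, (4) and (5) now give

$$\langle G\rangle\le C\Big(\lambda N+rT+\sqrt{brT}+\lambda\langle G\rangle+\sqrt{bT\lambda\langle G\rangle}\Big).$$

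For $\lambda$ below a universal $\lambda_0$, the last two terms can be absorbed by Young's inequality. Thus

$$\Psi'(\lambda)\lesssim rT+\sqrt{brT}+\lambda(N+bT).$$

Integrate this bound for $\max\{\Psi,0\}$. Since $\log m_N\le\Psi$, the claim follows for $0\le\lambda\le\lambda_0$. For $\lambda>\lambda_0$ it follows from $\log m_N\le\lambda N$. Replacing $\psi$ by $1-\psi$ handles $\lambda<0$.

Letting $\lambda\to0$ gives the bound on the mean, and Chernoff's inequality gives the tail. $\square$

### A.3 From learners to smooth losses

Call a learner *simple* if it has two properties. Each of its queries is bounded and takes values in $\mathbb R^r$. Its next query and its current test depend only on the list of nonzero answers so far, through a Borel map with countably many values.

**Lemma 2.** Every simple learner satisfies $\mathbb E\Delta\le\operatorname{Gap}_{T,r}(W)$. This remains true if the supremum is restricted to $C^\infty$ losses and a prescribed $\eta>0$.

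*Proof.* Let $\theta$ consist of $T+1$ blocks $\theta^{(j)}\in\mathbb R^r$. Encode a list $y_1,\dots,y_m$ of nonzero answers as $-\eta(y_1,\dots,y_m,0,\dots,0)$. This encoding is injective. Its image splits into countably many Borel cells $c$, on each of which the length $m_c$, the next query $\varphi_c$ and the test $\psi_c$ are constant.

Fix $\iota\in(0,1/2)$. By inner regularity, there are finitely many compact sets $F_c$, in distinct cells, whose union contains the whole encoded run with probability at least $1-\iota$.

Choose smooth functions $\chi_c,\tilde\chi_c$ with values in $[0,1]$ such that:

- $\chi_c=1$ near $F_c$, and $\tilde\chi_c=1$ near $\operatorname{supp}\chi_c$;
- the $\tilde\chi_c$ have disjoint compact supports;
- $|\langle\varphi_c(x),\theta^{(m_c+1)}\rangle|\le\iota$ on $\operatorname{supp}\chi_c$, for all $x$.

The last condition can be met because $\theta^{(m_c+1)}=0$ on $F_c$. Define

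$$\ell(x;\theta)=\iota+\sum_c\Big[(1-2\iota)\tilde\chi_c(\theta)\psi_c(x)+\big\langle\varphi_c(x),\chi_c(\theta)\theta^{(m_c+1)}\big\rangle\Big]\in[0,1].$$

On $\operatorname{supp}\chi_c$, all gradients lie in the row space of the Jacobian of $\chi_c(\theta)\theta^{(m_c+1)}$, which has $r$ rows. Elsewhere they are multiples of a single $\nabla\tilde\chi_c$. So the problem has rank at most $r$.

On $F_c$, the gradient equals $\varphi_c(x)$ in block $m_c+1$ and vanishes in the other blocks. By induction, M-SGD from $\theta_0=0$ follows the encoded run as long as that run stays in $\bigcup_cF_c$. On this event $\ell(\cdot;\theta_T)=\iota+(1-2\iota)\psi$. The expected gaps therefore differ by at most $4\iota$. $\square$

### A.4 Two learners that overfit

**Reading samples from scales.** Fix a countable set $\mathcal A\subset\mathbb R\setminus\{0\}$. Order the indices $1,\dots,N$ uniformly at random, and set $K_0=\emptyset$.

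At step $t$, put each $i\notin K_{t-1}$ with $W_{t,i}\neq0$ into one of $r$ bins, independently and uniformly. From each bin collect indices in order, up to and including the first whose weight is outside $\mathcal A$. Collect the whole bin if there is no such index. Add the collected indices to $K_{t-1}$ to form $K_t$.

**Lemma 3.** Every M-Noise satisfies $\operatorname{Gap}_{T,r}(W)\ge\mathbb E|K_T|/N$.

*Proof.* Let $x=(y,j_1,\dots,j_{T+1})$ be uniform on $[M]\times[r]^{T+1}$, and let $\nu(x)$ be its lexicographic position.

Choose $M$ large, a finite set $\mathcal A_0\subset\mathcal A$, and then $\kappa\in(0,1)$ smaller than all distances between points of $\mathcal A_0$. With suitable choices, the following event has probability as close to one as we wish:

- the $N$ samples have distinct components $y$;
- every nonzero weight has modulus in $[\kappa,1/\kappa]$;
- every weight in $\mathcal A$ lies in $\mathcal A_0$;
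- every weight outside $\mathcal A$ is at distance at least $\kappa$ from $\mathcal A_0$.

Fix $0<\epsilon<\kappa^2/(4N)$. The learner keeps a set $K$ of decoded points, and its test is $\psi=\mathbf 1\{x\notin K\}$. After $m$ nonzero answers it asks

$$\varphi(x)=\epsilon^{\nu(x)}\,e_{j_{m+1}(x)}\,\mathbf 1\{x\notin K\}.$$

On the event above, each coordinate of the answer is a possibly empty sum $z=\sum_lw_l\epsilon^{\nu_l}$, with nonzero weights $w_l$ and $\nu_1<\nu_2<\cdots$. If the sum is nonempty, then

$$|z\epsilon^{-\nu_1}-w_1|\le N\epsilon/\kappa<\kappa/4 .$$

The intervals $\epsilon^\nu[\kappa/2,2/\kappa]$ are disjoint, so $|z|$ identifies $\nu_1$. The learner adds that point to $K$.

Moreover, $z\epsilon^{-\nu_1}$ is within $\kappa/4$ of some $a\in\mathcal A_0$ exactly when $w_1=a$. In that case the learner subtracts $a\epsilon^{\nu_1}$ and repeats. It stops when this rule no longer applies, or after $N$ rounds.

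The answer is nonzero exactly when some bin is nonempty, so each such step uses fresh labels $j_{m+1}$. Hence, on the event, $K=\{x_i:i\in K_t\}$ after step $t$, and $\Delta\ge|K_T|/N-N/M$. The learner is simple, so Lemma 2 applies. $\square$

**Correlating with the answers.** The second learner adapts the tracing attack of [10] to arbitrary dependent weights.

**Lemma 4.** Let $W$ have level $b$, let $k=\min\{r,b\}$, and assume $bkT\le N^2$. Then $\operatorname{Gap}_{T,r}(W)\ge\sqrt{bkT}/(48N)$.

*Proof.* Let $x$ consist of independent uniform blocks $x^1,\dots,x^{T+1}\in\{\pm1\}^k$ and an independent uniform $y\in[0,1]$. After $m$ nonzero answers, ask $x^{m+1}+\iota ye_1$. Almost surely, the answer vanishes only when $W_t=0$.

Round the nonzero answers to the grid $\iota\mathbb Z^k$ and call the results $\tilde Y_m$. Use the test

$$\psi(x)=\tfrac12-\tfrac12\sin\Big(\lambda\sum_m\langle\tilde Y_m,x^m\rangle\Big),\qquad\lambda=c\sqrt{\frac b{kT}},\quad c=\frac1{12}.$$

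This learner is simple, and $\mathbb E_{\mathcal D}\psi=1/2$ by symmetry. Condition on the weights, let $\iota\to0$, and average over the signs. This gives

$$2\,\mathbb E\Delta\to\frac1N\sum_i\mathbb E[\Pi_i\sin a_i],\qquad a_i=\lambda k\sum_tW_{t,i},\qquad\Pi_i=\prod_t\prod_{j\neq i}\cos^k(\lambda W_{t,j}).$$

Let $\Pi$ be the same product over all $j$, and let $\bar a$ be the average of the $a_i$. Put $\mu=\mathbb Ea_i=c\sqrt{bkT}/N$, so that $ck/N\le\mu\le c$. The level assumption gives

$$\mathbb Ea_i^2\le\mu^2+c^2k/N\le2c\mu,\qquad\mathbb E\bar a^2\le2\mu^2 .$$

The variables $v_i=\frac12k\lambda^2\sum_tW_{t,i}^2$ satisfy $\mathbb Ev_i\le c^2/N\le c\mu$. Since $1-\cos u\le u^2/2$,

$$|\Pi_i-\Pi|\le\min\{2,v_i\},\qquad|1-\Pi|\le\min\Big\{2,\sum_iv_i\Big\}.$$

Hence $\mathbb E(\Pi_i-\Pi)^2\le2c\mu$ and $\mathbb E(1-\Pi)^2\le2c^2$.

In the limit above, replace $\sin a_i$ by $a_i$, then $\Pi_i$ by $\Pi$, and then $\Pi$ by $1$. The first replacement costs at most $2c\mu$, because $|\sin a-a|\le a^2$. Each of the other two costs at most $2c\mu$ by Cauchy–Schwarz, applied with $a_i$ and $\bar a$ respectively. The limit is therefore at least $(1-6c)\mu=\mu/2$. Lemma 2 finishes the proof. $\square$

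### A.5 Proofs of Proposition 1 and Theorems 3 and 4

**Proposition 1.** Condition on the weights. A sample whose weights all vanish is independent of $\theta_T$ and contributes zero to the expected gap. Any other sample contributes at most $1/N$. This proves the upper bound.

For the lower bound, use Lemma 3 with $\mathcal A$ the set of all nonzero values of the weights. Then $K_T$ is the set of all touched indices. This also proves the first two rows of Theorem 3. $\square$

**The remaining upper bounds.** Theorem 2 covers M-SGD-Fisher and M-SGD-Cov. Theorem 1 covers the two sparse noises, since $R_1\le T\min\{r,B\}$ and $R_*\le3R_1$. Taking $B=\min\{2b,N\}$ gives the upper bound in Theorem 4.

**A counting principle.** Suppose that whenever $|K_{t-1}|\le N/2$, step $t$ collects at least $q$ indices in conditional expectation. Either $\mathbb P(|K_T|>N/2)\ge1/2$, or every step collects at least $q/2$ indices in expectation. By Lemma 3,

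$$\operatorname{Gap}_{T,r}(W)\ge\min\Big\{\frac14,\frac{qT}{2N}\Big\}.\tag{6}$$

If $\mathcal A=\emptyset$ and $n$ indices are placed in bins, the expected number collected is

$$r\big(1-(1-1/r)^n\big)\ge\tfrac12\min\{r,n\}.$$

**The lower bound in Theorem 4.** Take $\mathcal A=\emptyset$ and condition on a past with $|K_{t-1}|\le N/2$. The sum $U=\sum_{i\notin K_{t-1}}W_{t,i}$ satisfies $\mathbb EU\ge1/2$ and $\mathbb EU^2\le2$. By Cauchy–Schwarz, $\mathbb P(U\ge1/4)\ge1/32$.

Also $\mathbb E|W_t|^2\le2/b$, so $\mathbb P(|W_t|^2>128/b)\le1/64$. With probability at least $1/64$, therefore,

$$n\ge U^2/|W_t|^2\ge b/2048 .$$

So (6) holds with $q\gtrsim k=\min\{r,b\}$, and the gap is $\gtrsim\min\{1,kT/N\}$. If $bkT>N^2$, then $kT>N$ and this bound is already of order one. Otherwise Lemma 4 supplies the term $\sqrt{bkT}/N$. $\square$

**The lower bounds in Theorem 3.** Again condition on $|K_{t-1}|\le N/2$.

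- For M-SGD-Fisher and M-SGD-Cov, take $\mathcal A=\emptyset$. Then $n\ge N/2$ almost surely, so $q\gtrsim r$.
- For [M-SGD-Fisher]-$B$, take $\mathcal A=\emptyset$. Then $n$ is binomial with mean at least $B/2$. The Paley–Zygmund inequality gives $\mathbb P(n\ge B/4)\ge1/12$, so $q\gtrsim\min\{r,B\}$.
- For M-SGD-[Fisher-$B$], take $\mathcal A=\{1/N\}$, so that $n\ge N/2$. The $l$-th remaining index is collected unless an earlier one lies in its bin and has $\xi=1$. The expected number collected is $\sum_{l\le n}(1-\rho/r)^{l-1}$, so $q\gtrsim\min\{N,rN/B\}$.

By (6), these give the terms that are linear in $T$. Each remaining term has the form $\sqrt{bkT}/N$, with $k=r$ or $k=\min\{r,B\}$. If $k\le b$, this term is supplied by Theorem 4. If $k>b$, it is at most $kT/N$, and the linear term dominates it. $\square$
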